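# Nonparametric Multiproduct Pricing on a Price Ladder from Sales Data Alone

Claude

*Autonomous unpublished manuscript*

Rusmevichientong, Van Roy, and Glynn (2006) price $n$ products from records that reveal each consumer's budget and ranked list of products, and they show that $O(n\log n)$ records suffice for a fixed accuracy. We study their consumer model when the seller has no such records and does not know the choice function. The seller posts prices and sees only which product, if any, is bought. Budgets lie in $[0,1]$, supply is unlimited, and the objective is revenue.

Suppose that prices must follow a price ladder. We show that $\tilde O(\epsilon^{-14})$ independent consumers suffice to find prices whose expected revenue is within $\epsilon$ of the best on the ladder, *however many products there are*. A second algorithm needs $\tilde O(\epsilon^{-5})\log(n+1)$ consumers. Against an arbitrary sequence of $T$ consumers, its regret is $\tilde O(T^{5/6})\log^{1/6}(n+1)$. Both algorithms run in polynomial time, and neither assumes that demand is smooth or that revenue is concave.

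We do not determine the best exponents. For large $n$, we prove lower bounds of order $\epsilon^{-4}$ and $T^{3/4}$. The ladder cannot be dropped: without it, any sample bound of the form $C_n\epsilon^{-a}$, with $a$ fixed, has $C_n=2^{\Omega(n)}$.

*Subject classifications:* pricing: multiproduct pricing, demand learning; marketing: choice models; statistics: nonparametric.

## 1. Introduction

A firm with a long product line must account for substitution when it sets prices. Parametric demand models make this manageable, but the resulting prices are only as good as the functional form. Rusmevichientong, Van Roy, and Glynn (2006), henceforth RVG, proposed to optimize directly over a sample of consumer profiles. Their profiles came from a General Motors website that recorded a budget and a ranked list of vehicles for each visitor.

That approach needs a source of profiles. It also needs to know how a stated profile turns into a purchase. Most firms have neither, but they can change prices and watch sales. A sale reveals much less than a profile. It does not show how much more the buyer would have paid, or what she would have bought instead.

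In this paper, we ask whether a large product line can be priced nonparametrically from sales alone. The answer depends on a device that RVG introduced for computational reasons: the *price ladder*, an ordering of the prices that is fixed in advance. With a ladder, the number of consumers needed is bounded by a polynomial in the inverse accuracy that does not involve the number of products. Without one, no polynomial in the inverse accuracy and the number of products is enough.

### 1.1. Problem Formulation

The seller offers products $1,\dots,n$. Except in §5.2, all price vectors lie on the ladder
$$\mathcal D_n=\{p\in\mathbb R_+^n: p_1\le\dots\le p_n\}.$$
A consumer $\omega$ has a budget $b\in[0,1]$ and makes a choice $C(p,\omega)\in\{0,1,\dots,n\}$. Choice $0$ stands for buying nothing or buying from a competitor. With $p_0=0$, the revenue is $R(p,\omega)=p_{C(p,\omega)}$.

**Assumption 1.1.** *For all $p\in\mathcal D_n$, $p_{C(p,\omega)}\le b$.*

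**Assumption 1.2.** *If $p,p'\in\mathcal D_n$, $p\le p'$, and $p'_{C(p,\omega)}\le b$, then $C(p',\omega)=C(p,\omega)$.*

Thus a consumer stays within her budget, and she keeps her choice after a price increase if she can still afford it. These are the conditions that RVG use on the ladder (their Assumptions 1.2 and 1.4, as applied in their Lemma 3.1). They are in force throughout.

**Example 1.1 (Rank pricing).** A consumer $\omega=(b,Z)$ has an ordered list $Z$ of products, which may include competitors' products. She buys the first one that she can afford. Both assumptions hold. Lists may have any length, and budgets and lists may be arbitrarily dependent.

In each period $\tau=1,\dots,T$, the seller posts $p^\tau\in\mathcal D_n$, possibly at random. A consumer $\omega_\tau$ arrives, and the seller observes only $C(p^\tau,\omega_\tau)$. We use two measures of performance.

*Sample complexity.* Suppose that consumers are drawn independently from an unknown distribution. Let $r(p)=E[R(p,\omega)]$ and $r^*=\sup_{p\in\mathcal D_n}r(p)$. We denote by $N(n,\epsilon)$ the least $T$ for which some policy ends by recommending $\hat p\in\mathcal D_n$ with $E[r(\hat p)]\ge r^*-\epsilon$, for every distribution.

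*Regret.* Suppose instead that consumers are arbitrary. Consumer $\omega_\tau$ may depend on earlier prices and sales, but not on the seller's randomization in period $\tau$. This allows tastes to drift and competitors to change their prices. The regret is
$$\sup_{p\in\mathcal D_n}E\sum_{\tau=1}^T\big(R(p,\omega_\tau)-R(p^\tau,\omega_\tau)\big).$$

The notation $\tilde O$ hides powers of $\log(1/\epsilon)$ or $\log T$. It never hides a function of $n$.

### 1.2. Literature Review

One line of research takes consumer profiles as given. RVG bound the number of profiles needed, prove that unconstrained pricing is NP-hard, and show that revenue is supermodular on a ladder. Aggarwal et al. (2004) and Briest and Krysta (2007) study approximability, and Chawla et al. (2022) study pricing when all buyers order the items in the same way. In these works, preferences are part of the input.

A second line fits nonparametric choice models to transactions (Farias et al. 2013, van Ryzin and Vulcano 2015). The model closest to ours is that of Jagabathula and Rusmevichientong (2017), in which each consumer has a price threshold and a preference list. They give an expectation-maximization method for fitting it, and they identify price structures that make estimation and optimization tractable. Our question is how many sales observations guarantee near-optimal prices.

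A third line studies learning by price experiments. For one product, Kleinberg and Leighton (2003) show that the optimal regret against arbitrary consumers is $T^{2/3}$, up to logarithms. For several products, the nonparametric guarantees of Besbes and Zeevi (2012) have a regret exponent that tends to one as products are added. Mueller et al. (2019) obtain regret that does not grow with the number of products, assuming linear demand with a low-rank, positive semidefinite elasticity matrix. General bandit methods for submodular or linear objectives (Hazan and Kale 2012, Bubeck et al. 2012) have bounds polynomial in the dimension, which here is at least $n$. We know of no earlier guarantee from sales data in the RVG model that grows more slowly than a power of $n$.

We borrow several tools. The relaxation in §2.2, and its exactness for supermodular objectives, are known from labeling problems on ordered sets (Ishikawa 2003, Werner 2007; see also Bach 2019). The greedy procedure in §3 is in the spirit of Frank and Wolfe (1956). Section 4 uses entropy-regularized online optimization and simultaneous random perturbations (Spall 1992, Flaxman et al. 2005). The lower bounds adapt Assouad's method (Tsybakov 2009), a construction of Ben-David et al. (2009), and planted satisfiability distributions (Feldman et al. 2018).

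### 1.3. Contributions and Organization

Table 1 lists the results.

**Table 1.** Pricing from sales data alone.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Ladder, sample complexity | $\tilde O(\epsilon^{-14})$ for every $n$; also $\tilde O(\epsilon^{-5})\log(n+1)$ | $\Omega(\epsilon^{-4})$ for small $\epsilon$ and $n\ge1/\epsilon$ |
| Ladder, regret | $\tilde O(T^{5/6})\log^{1/6}(n+1)$ | $\Omega(T^{3/4})$ if $n\ge T^{1/4}+1$; $\Omega(T)$ if $n\ge 2^T$ |
| No ladder, sample complexity | Not studied here | A bound $C_n\epsilon^{-a}$ forces $C_n=2^{\Omega(n)}$ |

The upper bounds apply even when most products are never seen to sell. Neighboring products need not have similar demand, so they cannot be grouped in advance.

Both algorithms rest on one idea, which we call *tilting*. We describe ladder prices by thresholds, one for each price level, and keep a distribution for each threshold. We then read all the thresholds at nearly the same quantile, but slightly higher at higher price levels. The tilt costs little, and the slack that it creates lets a few measured thresholds stand in for all the others.

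Section 2 develops the threshold description. Section 3 proves the bound that is independent of $n$, and §4 presents the online algorithm. Section 5 gives the lower bounds, and §6 concludes.

## 2. Price Ladders and Supermodularity

In this section, we write revenue as a sum of terms that each involve two thresholds. We then show that every term is largest when the thresholds move together.

### 2.1. Thresholds

The first lemma shows that, on a ladder, each consumer buys the highest affordable product from a personal set.

**Lemma 2.1.** *For each consumer, there is a set $\Gamma\subseteq\{0,\dots,n\}$ containing $0$ such that, with $c(a)=\max\{k\in\Gamma:k\le a\}$,*
$$C(p,\omega)=c\big(|\{k\ge1:p_k\le b\}|\big)\qquad\forall p\in\mathcal D_n.$$

PROOF. If the same products are affordable under $p$ and $q$, they are also affordable under the componentwise maximum $p\vee q$. The assumptions then give $C(p,\omega)=C(p\vee q,\omega)=C(q,\omega)$. So the choice is a function $c(a)\le a$ of the number $a$ of affordable products.

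Suppose that $c(a)\le k\le a$. Price the first $a$ products at $0$ and the others at $2$. Then raise the prices of products $k+1,\dots,a$ to $2$. Assumption 1.2 gives $c(k)=c(a)$. Hence $c(a)$ is the largest fixed point of $c$ in $[0,a]$, and we take $\Gamma$ to be the set of fixed points. $\square$

Fix $L=2^h$ with $h\ge1$, and set
$$\delta=\frac1{L-1}\le\frac2L,\qquad H=2h+1.$$
Note that $\sum_{d=1}^{L-1}1/d\le h$. The indices $i$ and $j$ range over the *levels* $0,\dots,L-1$. A consumer's level is $\ell=\lfloor b/\delta\rfloor$, so $\delta\ell\le1$.

A *threshold vector* is an integer vector $t$ with $0\le t_0\le\dots\le t_{L-1}\le n$. We identify it with the ladder that prices product $k$ at $\delta\,|\{i:t_i<k\}|$. The products that cost at most $j\delta$ are then exactly $1,\dots,t_j$, and nobody can afford those above $t_{L-1}$. The consumer therefore buys $c(t_\ell)$, and
$$R(t,\omega)=\sum_{i<j}f_j(t_i,t_j),\qquad\text{where }f_j(s,k)=\delta\,\mathbf 1\big(\ell=j,\ c(k)>s\big).\tag{2.1}$$
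The function $f_j$ is nondecreasing in $k$, and $f_j(s,0)=0$.

**Lemma 2.2.** *For each $p\in\mathcal D_n$, there is a threshold vector $t$ with $R(t,\omega)\ge R(p,\omega)-\delta$ for all $\omega$.*

PROOF. Replace each $p_k$ by $\delta\min\{\lfloor p_k/\delta\rfloor,L\}$. Because $c$ is nondecreasing, a consumer who bought $k$ now buys $k$ or a higher product. The price of $k$, which was at most $1$, has fallen by less than $\delta$. $\square$

### 2.2. A Linear Relaxation

Let $U$ be uniform on $(0,1)$. The *quantile function* of a distribution $\mu$ on $\{0,\dots,n\}$ is $Q(u)=\min\{k:\mu([0,k])\ge u\}$ for $0<u<1$. We extend it by $Q(u)=0$ for $u\le0$ and $Q(u)=n$ for $u\ge1$. The next lemma is the form of RVG's supermodularity that we need.

**Lemma 2.3.** *Let $S\le K$ be random elements of $\{0,\dots,n\}$ with quantile functions $Q_S$ and $Q_K$. Let $x\le y$ be nondecreasing maps of $\{0,\dots,n\}$ to itself. For each fixed consumer and each $j$,*
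$$E f_j\big(x(S),y(K)\big)\le E f_j\big(x(Q_S(U)),y(Q_K(U))\big).$$

PROOF. The two random pairs have the same marginals, and in each pair the first entry is at most the second. Let $(S',K')$ be either pair.

The level sets of $c$ are intervals $[\alpha,\beta]$. For $s\le k$, we have $c(k)\le s$ exactly when $s$ and $k$ lie in the same level set. Summing over the level sets,
$$\Pr\{c(K')\le S'\}=\sum\Pr\{K'\le\beta,\ S'\ge\alpha\}\ge\sum\max\big(0,\ \Pr\{K'\le\beta\}-\Pr\{S'<\alpha\}\big).$$
The right side depends only on the marginals. For the second pair, the events $\{K'\le\beta\}$ and $\{S'<\alpha\}$ are nested, so equality holds. $\square$

Let $\mathcal X$ be the polytope of arrays $\pi=(\pi_{ij})_{i<j}$ with the following two properties:

- Each $\pi_{ij}$ is a distribution on $\{(s,k):0\le s\le k\le n\}$.
- There are distributions $\mu_0,\dots,\mu_{L-1}$ such that every $\pi_{ij}$ has marginals $\mu_i$ and $\mu_j$.

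We write $\langle\pi,g\rangle=\sum_{i<j}\sum_{s\le k}\pi_{ij}(s,k)g_{ij}(s,k)$. A threshold vector $t$ gives the point $\pi^t\in\mathcal X$ whose block $(i,j)$ is a unit mass at $(t_i,t_j)$.

Conversely, given $\pi\in\mathcal X$, let $Q_j$ be the quantile function of $\mu_j$. Then $Q_j(u)$ is nondecreasing in both $j$ and $u$. Consequently,
$$\big(Q_j(u_j)\big)_j\ \text{ is a threshold vector whenever }u_0\le\dots\le u_{L-1}.\tag{2.2}$$

**Remark 2.1.** RVG left open whether optimal ladder prices for a given sample can be computed in polynomial time. They can. Raising each price to the next observed budget, where there is one, changes no purchase. So we may use zero and the observed budgets as levels, and replace $\delta$ in term $(i,j)$ of (2.1) by the gap between levels $i$ and $i+1$. Maximize the resulting linear function over $\mathcal X$. By Lemma 2.3, the best of the vectors $(Q_j(u))_j$ is optimal. This is an application of the labeling technique cited in §1.2.

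## 3. Sample Complexity

In this section, consumers are independent and identically distributed. We show that the number of consumers needed is bounded independently of the number of products.

**Theorem 3.1.** *Under Assumptions 1.1 and 1.2, for every $n$ and every $\epsilon\in(0,1/2]$, the sample complexity of ladder pricing satisfies*
$$N(n,\epsilon)=O\big(\epsilon^{-14}\log^{16}(1/\epsilon)\big),$$
*with an absolute implied constant. If prices are represented by thresholds, the policy runs in time polynomial in $1/\epsilon$ and $\log(n+1)$.*

The policy builds a table of threshold vectors one row at a time. It chooses each row greedily, from a small pool of thresholds suggested by past sales.

### 3.1. A Potential Function

Let $F_j(s,k)=\delta\Pr\{\ell=j,\ c(k)>s\}$, so that $r(t)=\sum_{i<j}F_j(t_i,t_j)$. By averaging over consumers, Lemma 2.3 holds for $F_j$.

A *table* $A$ is a list of $m\ge0$ threshold vectors, and $A+t$ is the table with $t$ appended. Let $A_j[1]\le\dots\le A_j[m]$ be the sorted entries of column $j$. Set $A_j[a]=0$ for $a\le0$ and $A_j[a]=n$ for $a>m$. Then $A_j[a]$ is nondecreasing in both $j$ and $a$. Define
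$$\Phi(A)=\sum_{i<j}\frac1{j-i}\sum_{\sigma=1}^{j-i}\ \sum_{a=1-\sigma}^{m}F_j\big(A_i[a],A_j[a+\sigma]\big).\tag{3.1}$$
The innermost sum pairs two multisets in sorted order. One is column $i$ with $\sigma$ extra zeros, and the other is column $j$ with $\sigma$ extra copies of $n$.

The next lemma shows that a table with large potential yields good prices, and that good prices increase the potential.

**Lemma 3.1.** *Let $A$ have $m$ rows.*

*(a) For $1-L\le a\le m$, define the tilted threshold vector $t^a$ by $t^a_j=A_j[a+j]$. Then $\max_a r(t^a)\ge\Phi(A)/(m+L)$.*

*(b) For every threshold vector $t$, $\Phi(A+t)\ge\Phi(A)+r(t)$.*

PROOF. (a) Because $\sigma\le j-i$, the term with index $a$ in (3.1) is at most $F_j(t_i^{a-i},t_j^{a-i})$, and $1-L\le a-i\le m$. Hence $\Phi(A)\le\sum_a r(t^a)$, a sum of $m+L$ terms.

(b) Fix $i$, $j$, and $\sigma$. The old pairs, together with $(t_i,t_j)$, form a pairing of the two enlarged multisets in which each first entry is at most the second. Apply Lemma 2.3, with identity maps, to a uniformly chosen pair. It shows that the sorted pairing has at least as large a total. So the innermost sum grows by at least $F_j(t_i,t_j)$. $\square$

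For a set $\Pi\subseteq\{0,\dots,n\}$ containing $n$, let $s^+$ be the least element of $\Pi$ that is at least $s$. We apply this rounding to vectors componentwise. Call $\Pi$ *adequate* for $A$ if it contains $0$, $n$, and the entries of $A$, and if
$$\Pr\{s<c(k)\le s^+\}\le L^{-2}\tag{3.2}$$
for every $s$ and every $k$ that is $n$ or an entry of $A$.

Condition (3.2) says nothing about $c(k)$ for other values of $k$, so $r(t^+)$ may be far below $r(t)$. The key fact is that rounding nevertheless has little effect on the potential.

**Lemma 3.2.** *If $\Pi$ is adequate for $A$, then $\Phi(A+t^+)\ge\Phi(A+t)-H/L$ for every threshold vector $t$.*

PROOF. Let the new entry $t_j$ occupy position $a_j$ in sorted column $j$ of $A+t$, with ties broken arbitrarily. Rounding is nondecreasing and fixes the old entries. Thus the sorted columns of $A+t^+$ are obtained by rounding the new entries in place.

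Fix $i<j$ and $\sigma$. Since $F_j$ is nondecreasing in its second argument, the only term that can decrease is the one with $a=a_i$. There are two cases.

*Case 1.* $a_i+\sigma\ne a_j$. The second argument is $n$ or an old entry. By (3.2), the loss is at most $\delta L^{-2}$.

*Case 2.* $a_i+\sigma=a_j$. The loss is at most $\delta\Pr\{\ell=j\}$. This case occurs for at most one value of $\sigma$.

The total loss is therefore at most
$$\sum_{i<j}\Big(\frac{\delta}{L^2}+\frac{\delta\Pr\{\ell=j\}}{j-i}\Big)\le\frac1{2L}+\delta h\le\frac HL.\qquad\square$$

### 3.2. Sample Complexity for Ladder Pricing

The policy starts with the empty table $A$ and the pool $\Pi=\{0,n\}$. It repeats the following three steps $L^2$ times. The sample sizes $N_1$ and $N_2$ are chosen in the proof.

1. *Enlarge the pool.* Take each $k$ that is $n$ or an entry of $A$ and has not been treated in this step before. Post $(k,\dots,k)$ to $N_1$ consumers. Whenever a product $Y\ge1$ is bought, add $Y-1$ to $\Pi$.

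2. *Estimate.* Take each $k\in\Pi$ not treated in this step before, and each $j\ge1$. Post to $N_2$ consumers the vector with $t_i=0$ for $i<j$ and $t_i=k$ for $i\ge j$. Let $\hat G_j(s,k)$ be the fraction who buy a product above $s$. Set $\hat G_L=0$ and $\hat F_j=\delta(\hat G_j-\hat G_{j+1})$.

3. *Add a row.* Write $\Phi(A+t)=\sum_{i<j}\psi_{ij}(t_i,t_j)$ according to (3.1). Define $\hat\psi$, $\hat\Phi$, and $\hat r$ with $\hat F$ in place of $F$. Maximize $\langle\pi,\hat\psi\rangle$ over those $\pi\in\mathcal X$ that are supported on $\Pi$. Among the vectors $t(u)=(Q_j(u))_j$ with $0<u<1$, append one that maximizes $\hat\Phi(A+t(u))$.

Finally, the policy recommends the vector $t^a$ of Lemma 3.1(a) with the largest $\hat r(t^a)$.

PROOF OF THEOREM 3.1. We first choose the sample sizes. Every batch uses fresh consumers, so the following estimates hold conditionally on the past.

Step 1 treats at most $L^3+1$ values of $k$, and for each one it observes independent copies of $c(k)$. Represent these as quantile transforms of uniform variables, and split $(0,1)$ into $2L^2$ equal cells. For a suitable $N_1=O(L^2\log L)$, with probability at least $1-1/(2L)$, every batch hits every cell. Then every interval to which $c(k)$ gives probability above $L^{-2}$ contains an observation. But $(s,s^+]$ contains no observation $Y$, since $Y-1$ would be a pool element in $[s,s^+)$. Hence the pool is adequate whenever Step 3 is run.

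The pool has $O(L^5\log L)$ elements, so Step 2 has $O(L^6\log L)$ batches. The mean of $\hat G_j(s,k)$ is $\Pr\{\ell\ge j,\ c(k)>s\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the largest error over $s$ exceeds $z$ with probability at most $2e^{-2N_2z^2}$. For a suitable $N_2=O(L^8\log L)$, all errors are at most $L^{-4}$ with probability at least $1-1/(2L)$. In total, the policy uses $O(L^{14}\log^2L)$ consumers.

Suppose that both good events occur. Then $|\hat F_j-F_j|\le2\delta L^{-4}$ on the pool. We have $\sum_{i<j}\delta=L/2$, and each innermost sum in (3.1) has at most $L^2+L$ terms. Therefore, on the pool,
$$|\hat r-r|\le L^{-3},\qquad\sum_{i<j}\max|\hat\psi_{ij}-\psi_{ij}|\le 2/L.\tag{3.3}$$

Consider one run of Step 3. The function $\psi_{ij}(s,k)$ is a nonnegative combination of terms $F_j(x(s),y(k))$. Here $x(s)$ is entry $a$ of sorted column $i$ after inserting $s$, and $y(k)$ is entry $a+\sigma$ of sorted column $j$ after inserting $k$. These maps are nondecreasing. Also $x\le y$, because inserting the same number into both columns preserves their order. Lemma 2.3 thus gives $E\,\Phi(A+t(U))\ge\langle\pi,\psi\rangle$.

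Let $t$ be the appended row, and let $t^*$ be a threshold vector that maximizes $r$. Using (3.3) for the first and third inequalities,
$$\Phi(A+t)\ge E\,\Phi(A+t(U))-\frac4L\ge\langle\pi,\psi\rangle-\frac4L\ge\Phi\big(A+(t^*)^+\big)-\frac8L.$$
By Lemmas 3.2, 3.1(b), and 2.2, the right side is at least $\Phi(A)+r^*-(H+10)/L$.

Since $\Phi\ge0$, the final table satisfies $\Phi(A)\ge L^2\big(r^*-(H+10)/L\big)$. Lemma 3.1(a) gives $\max_a r(t^a)\ge r^*-(H+11)/L$. Selecting by $\hat r$ loses at most $2L^{-3}\le1/L$. Failure of a good event costs at most $1/L$ in expectation. Hence
$$E[r(\hat p)]\ge r^*-\frac{H+13}L,$$
and some $L=O(\epsilon^{-1}\log(1/\epsilon))$ suffices.

Each linear program has $O(L^2|\Pi|^2)$ variables, and there are at most $L|\Pi|$ distinct vectors $t(u)$. This gives the running time. $\square$

## 4. An Online Algorithm

We now drop the assumption that consumers come from a fixed distribution. In exchange for a factor that is logarithmic in $n$, we also obtain a much better dependence on the accuracy. Write $\Lambda=\ln(n+1)$.

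**Theorem 4.1.** *Under Assumptions 1.1 and 1.2, the following hold for ladder pricing from sales data.*

*(a) For each $T\ge2$, there is a policy whose regret against arbitrary consumers is $O\big(T^{5/6}\Lambda^{1/6}\log^{1/3}T\big)$.*

*(b) For $\epsilon\in(0,1/2]$, $N(n,\epsilon)=O\big(\epsilon^{-5}\log^2(1/\epsilon)\,\Lambda\big)$.*

*Both policies run in time polynomial in $n$ and the number of consumers.*

The policy maintains a point $\pi\in\mathcal X$. It does not try to estimate the revenue of every threshold vector. It estimates an upper bound, obtained by rounding thresholds up to a few quantiles of $\pi$.

### 4.1. An Optimistic Revenue Function

Fix $\pi\in\mathcal X$, with quantile functions $Q_j$, and fix a consumer $\omega$. For $1\le d<L$, let $\nu(d)$ be the least integer with $2^{-\nu(d)}\le d/L^2$. Then $\nu(d)\le2h$ and $2^{\nu(d)}<2L^2/d$.

For $i<j$, let $v_{ij}(k)$ be the least multiple $v\in[0,1]$ of $2^{-\nu(j-i)}$ with $Q_j(v)\ge k$. Define the optimistic revenue $g$ and the tilted vector $\tilde t(u)$ by
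$$g_{ij}(s,k)=f_j\big(s,Q_j(v_{ij}(k))\big),\qquad\tilde t_j(u)=Q_j\big(u+j/L^2\big).$$
By (2.2), $\tilde t(u)$ is a threshold vector. The next lemma shows that tilting recovers nearly all of the optimistic value.

**Lemma 4.1.** *For every threshold vector $t$, $\langle\pi^t,g\rangle\ge R(t,\omega)$. Moreover,*
$$\langle\pi,g\rangle\le E\,R(\tilde t(U),\omega)+1/L.$$

PROOF. The map $y(k)=Q_j(v_{ij}(k))$ is nondecreasing and satisfies $y(k)\ge k$. The first claim follows from (2.1).

For the second claim, note that $v_{ij}(Q_j(u))\le u+(j-i)/L^2$ for $0<u<1$. Apply Lemma 2.3 to $(S,K)\sim\pi_{ij}$, with $x$ the identity. This gives
$$\sum_{s\le k}\pi_{ij}(s,k)g_{ij}(s,k)\le\int_0^1f_j\Big(Q_i(u),\,Q_j\Big(u+\frac{j-i}{L^2}\Big)\Big)\,du.$$
The integrand lies between $0$ and $\delta\mathbf 1(\ell=j)$. Moving the interval of integration to the right by $i/L^2\le1/L$ therefore loses at most $\delta\mathbf 1(\ell=j)/L$. The shifted integral equals $Ef_j(\tilde t_i(U),\tilde t_j(U))$. Now sum over $i<j$ and use $\delta\ell\le1$. $\square$

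### 4.2. Price Experiments

We next estimate the whole array $g$ from a single purchase. Fix $\gamma\in(0,1]$. With probability $1-\gamma$, the seller posts $\tilde t(U)$. Otherwise it runs an *experiment*, for which it draws

- a scale $\nu$, uniform on $\{0,\dots,2h\}$;
- an offset $D$, uniform on $\{1-L,\dots,2^\nu-1\}$;
- independent fair bits $\xi_0,\dots,\xi_{L-1}\in\{0,1\}$.

It then posts
$$t_j=Q_j\big((j+D+\xi_j)2^{-\nu}\big).$$
Because $j+\xi_j$ is nondecreasing in $j$, this is a threshold vector for all values of the bits. In this way, one experiment perturbs many levels independently without leaving the ladder. A given pair $(\nu,D)$ is used with probability
$$\lambda_\nu=\frac{\gamma}{H(L+2^\nu-1)}.$$

Let $Y$ be the consumer's choice. For a dyadic interval $J=(a2^{-\nu},(a+1)2^{-\nu}]\subseteq(0,1]$, set
$$\Delta_j(J,s)=\frac{2\delta}{\lambda_\nu}(2\xi_j-1)\mathbf 1(Y>s)$$
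if an experiment with scale $\nu$ and offset $a-j$ was run. Otherwise, set $\Delta_j(J,s)=0$.

The binary expansion of $v_{ij}(k)$ splits $(0,v_{ij}(k)]$ into dyadic intervals whose scales are distinct and at most $\nu(j-i)$. Let $\hat g_{ij}(s,k)$ be the sum of $\Delta_j(J,s)$ over these intervals. The bounds in the next lemma do not involve $n$.

**Lemma 4.2.** *We have $E\hat g=g$ and $|\hat g_{ij}(s,k)|\le8HL/\gamma$. Moreover,*
$$\sum_{i<j}\max_{s\le k}E\big[\hat g_{ij}(s,k)^2\big]\le40H^2L/\gamma.$$

PROOF. Given the scale and the offset, $Y=c(t_\ell)$ depends on the bits only through $\xi_\ell$. So $\Delta_j(J,s)$ has mean zero if $\ell\ne j$. If $\ell=j$, we average over $\xi_j$. In both cases,
$$E\Delta_j(J,s)=f_j\big(s,Q_j((a+1)2^{-\nu})\big)-f_j\big(s,Q_j(a2^{-\nu})\big).$$
These differences telescope to $g_{ij}(s,k)$, since $f_j(s,Q_j(0))=0$.

Because the scales are distinct, at most one summand of $\hat g_{ij}(s,k)$ is nonzero. Thus $|\hat g_{ij}(s,k)|\le2\delta/\lambda_{2h}\le8HL/\gamma$, and
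$$E\big[\hat g_{ij}(s,k)^2\big]\le\sum_{\nu=0}^{\nu(j-i)}\frac{4\delta^2}{\lambda_\nu}\le\frac{4\delta^2H}\gamma\Big(HL+\frac{4L^2}{j-i}\Big).$$
There are at most $L^2/2$ pairs, and $\sum_{i<j}1/(j-i)\le LH/2$. The sum over pairs is therefore at most $10\delta^2H^2L^3/\gamma\le40H^2L/\gamma$. $\square$

### 4.3. Performance Bounds

Let $\mathrm{Ent}(\pi)$ be the sum of the Shannon entropies of the blocks $\pi_{ij}$. For a step size $\eta>0$, define
$$W_\tau(\pi)=\eta\sum_{\tau'<\tau}\langle\pi,\hat g^{\tau'}\rangle+\mathrm{Ent}(\pi).$$
In period $\tau$, the policy computes $\pi^\tau\in\mathcal X$ that maximizes $W_\tau$ to within $1/(2T^2)$. This is a concave program over an explicit polytope of polynomial size, so it takes polynomial time (Grötschel et al. 1988). The policy then posts prices and forms $\hat g^\tau$ as in §4.2, using $\pi^\tau$.

Let $\bar\pi^\tau$ be the exact maximizer of $W_\tau$. The following lemma is standard, and Appendix A gives its proof. The square in it is taken entrywise.

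**Lemma 4.3.** *Each block of $\pi^\tau$ is within $\ell_1$ distance $1/T$ of the same block of $\bar\pi^\tau$. If all entries of each $\eta\hat g^\tau$ lie in $[-1,1]$, then for every $\pi\in\mathcal X$,*
$$\sum_{\tau=1}^T\langle\pi-\bar\pi^\tau,\hat g^\tau\rangle\le\frac{L^2\Lambda}\eta+\eta\sum_{\tau=1}^T\big\langle\bar\pi^\tau,(\hat g^\tau)^2\big\rangle.$$

PROOF OF THEOREM 4.1. Suppose that $\gamma T\ge2L^3\Lambda$, and take $\eta=\sqrt{\gamma L\Lambda/(40H^2T)}$. Then $8HL\eta/\gamma\le1$, so Lemma 4.3 applies.

Fix $p\in\mathcal D_n$, and let $t$ be given by Lemma 2.2. Let $g^\tau$ be the optimistic revenue for $\pi^\tau$ and $\omega_\tau$. Lemma 4.2 holds conditionally on the past and on $\omega_\tau$. Taking expectations in Lemma 4.3,
$$E\sum_\tau\langle\pi^t-\bar\pi^\tau,g^\tau\rangle\le\frac{L^2\Lambda}\eta+\frac{40\eta H^2LT}\gamma=2\sqrt{40}\,H\sqrt{L^3\Lambda T/\gamma}.$$
Only $\ell$ blocks of $g^\tau$ can be nonzero, and their entries lie in $[0,\delta]$. So replacing $\bar\pi^\tau$ by $\pi^\tau$ changes the left side by at most $1$.

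Write $\tilde t^\tau$ for the tilted vector of $\pi^\tau$, evaluated at an independent uniform variable. Lemmas 2.2 and 4.1 give
$$E\sum_\tau\big(R(p,\omega_\tau)-R(\tilde t^\tau,\omega_\tau)\big)\le\frac{3T}L+13H\sqrt{L^3\Lambda T/\gamma}.\tag{4.1}$$

(a) The experiments add at most $\gamma T$ to the regret. Let $L\ge2$ be the largest power of two with $L^6H^2\Lambda\le T$. If there is none, then $T<576\Lambda$, and the trivial bound $T$ suffices. Otherwise, take $\gamma=1/L$. By (4.1), the regret is at most $17T/L$. The maximality of $L$ gives $1/L\le2\big((H+2)^2\Lambda/T\big)^{1/6}$, and $H=O(\log T)$.

(b) Take $\gamma=1$ and $T=\lceil L^5H^2\Lambda\rceil$, and recommend $\tilde t^\tau$ for a uniformly random $\tau$. Since $\omega_\tau$ is independent of $\tilde t^\tau$, (4.1) gives $E[r(\hat p)]\ge r^*-16/L$. Let $L$ be the least power of two that is at least $16/\epsilon$. $\square$

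## 5. Lower Bounds

The bounds in this section hold even if the seller knows that consumers follow the rank pricing model and has unlimited computing power.

### 5.1. With a Price Ladder

**Theorem 5.1.** *Consider ladder pricing from sales data.*

*(a) If $m\ge1$ is an integer, $n\ge m+1$, and $\epsilon<3/(4096m)$, then $N(n,\epsilon)>16m^4$. If $n\ge T^{1/4}+1$, every policy has regret $\Omega(T^{3/4})$ for some distribution of independent consumers.*

*(b) Every policy has regret $\Omega\big(\sqrt{T\min\{T,\Lambda\}}\big)$ on some sequence of consumers.*

The proof is in Appendix B. Part (a) shows that a long ladder is harder than a single product, for which the regret exponent is $2/3$. Part (b) shows that Theorem 3.1 has no counterpart for arbitrary consumers. Together with Theorem 4.1(a), it shows that the horizon needed to reach a fixed small regret per consumer is of order exactly $\log n$ as $n\to\infty$.

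### 5.2. Without a Price Ladder

Define $N_{\rm free}(n,\epsilon)$ in the same way as $N(n,\epsilon)$, but for rank pricing consumers, with posted, recommended, and benchmark prices ranging over all of $\mathbb R_+^n$. If profiles are observed, Theorem 2.3 of RVG shows that $O(n\epsilon^{-2}\log(n/\epsilon))$ consumers suffice for this problem. From sales alone, no polynomial bound is possible.

**Theorem 5.2.** *Let $k\ge2$ be an integer, let $q\ge2$ be a power of two, and let $n\ge2kq$. If $\epsilon<2^{-k}/(128k)$, then*
$$N_{\rm free}(n,\epsilon)>q^{k-1}/8.$$
*Consequently, for each fixed $a>0$, if $N_{\rm free}(n,\epsilon)\le C_n\epsilon^{-a}$ for all $\epsilon\in(0,1)$, then $C_n=2^{\Omega(n)}$, with a constant that depends on $a$.*

The proof is in Appendix C. With a ladder, Theorem 3.1 gives such a bound with $a=15$ and with $C_n$ an absolute constant.

## 6. Conclusion

Under a price ladder, the nonparametric pricing problem of RVG can be solved to any additive accuracy without profiles and without knowledge of the choice function. With independent consumers, the amount of experimentation need not grow with the product line. With arbitrary consumers, it grows logarithmically. Without a ladder, profiles have an advantage that no polynomial number of sales observations can make up.

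The exponents remain open. If factors logarithmic in $n$ are allowed, the exponent of $1/\epsilon$ lies between $4$ and $5$, and the regret exponent lies between $3/4$ and $5/6$. We have not optimized the exponent $14$.

Our arguments use the fact that moving a consumer up the ladder never hurts the seller, so they do not cover product-specific costs or inventories. Our experiments may also post very low or unaffordable prices. It would be useful to know what can be learned when experiments must stay close to current prices.

## Appendix A. Proof of Lemma 4.3

The average of all the points $\pi^t$ is strictly positive, and entropy has infinite slope at zero. So $\bar\pi^\tau$ is strictly positive. Let $\mathrm{KL}$ denote relative entropy summed over the blocks. First-order optimality gives
$$W_\tau(\pi)\le W_\tau(\bar\pi^\tau)-\mathrm{KL}(\pi\,\|\,\bar\pi^\tau)\qquad\forall\pi\in\mathcal X.$$
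The first claim follows from Pinsker's inequality, $\|\mu-\mu'\|_1^2\le2\,\mathrm{KL}(\mu\|\mu')$. The same display gives
$$
\begin{aligned}
W_{\tau+1}(\bar\pi^{\tau+1})-W_\tau(\bar\pi^\tau)&\le\max_{\pi\in\mathcal X}\big\{\eta\langle\pi,\hat g^\tau\rangle-\mathrm{KL}(\pi\,\|\,\bar\pi^\tau)\big\}\\
&\le\sum_{i<j}\ln\sum_{s\le k}\bar\pi^\tau_{ij}(s,k)\,e^{\eta\hat g^\tau_{ij}(s,k)}\\
&\le\eta\langle\bar\pi^\tau,\hat g^\tau\rangle+\eta^2\big\langle\bar\pi^\tau,(\hat g^\tau)^2\big\rangle.
\end{aligned}
$$
The second inequality maximizes over each block separately. The third uses $e^z\le1+z+z^2$ for $|z|\le1$, and $\ln z\le z-1$. Now sum over $\tau$, and use $W_1\le L^2\Lambda$ and $W_{T+1}(\bar\pi^{T+1})\ge\eta\sum_\tau\langle\pi,\hat g^\tau\rangle$. $\square$

## Appendix B. Proof of Theorem 5.1

(a) Let $d=1/(4m)$ and $w=1/(32m)$. For $k=2,\dots,m+1$, define
$$x_k=\tfrac34+(k-2)d,\qquad a_k=\frac{wd}{x_k-1/4}\in[wd,2wd].$$
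Hidden bits $\theta_2,\dots,\theta_{m+1}$ determine the population in Table 2.

**Table 2.** The population used in Theorem 5.1(a).

| Probability | Budget | List |
|---|---|---|
| $1/2$ | $1/2$ | $(1)$ |
| $1/16$ | $1$ | $(1)$ |
| $w$, for each $k$ | $x_k+d$ | $(k)$ |
| $a_k$, for each $k$ | $x_k$ | $(k)$ if $\theta_k=0$; $(k,1)$ if $\theta_k=1$ |

The last two rows have total probability at most $1/16$. The remaining consumers, who have probability at least $3/8$, have empty lists. Set
$$v_k=x_k(w+a_k)=(x_k+d)w+a_k/4.$$

Suppose that $p_1\le1/2$. The first two rows yield at most $9/32$. The two types associated with product $k$ yield at most $v_k$ if $p_k\le x_k$, and at most $v_k+(2\theta_k-1)a_k/4$ if $p_k>x_k$. The ladder with $p_1=1/2$, $p_k=x_k+\theta_kd$, and all other prices equal to $1$ attains $9/32$ and the larger bound for every $k$. Therefore,
$$r^*-r(p)\ge\sum_k\frac{a_k}4\,\mathbf 1\big(\mathbf 1(p_k>x_k)\ne\theta_k\big).\tag{B.1}$$
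If $p_1>1/2$, then $r(p)\le1/8$ while $r^*\ge9/32$, so (B.1) holds in that case too.

Flipping $\theta_k$ changes the distribution of a purchase only if $p_1\le x_k<p_k$. It then moves probability $a_k$ between outcomes $0$ and $1$, each of which has probability at least $1/16$. Relative entropy is at most the $\chi^2$ divergence, so the relative entropy per period is at most $32a_k^2\le1/(128m^4)$.

Over at most $16m^4$ periods, the chain rule and Pinsker's inequality bound the total variation distance by $1/4$. For uniformly random $\theta$, each mismatch in (B.1) thus has probability at least $3/8$ at the recommended prices. The expected loss is at least
$$m\cdot\frac{wd}4\cdot\frac38=\frac3{4096m}.$$

For the regret bound, take $m=\lceil T^{1/4}/2\rceil$ and recommend a uniformly chosen posted vector. Its expected loss is the regret divided by $T$.

(b) Let $d=\min\{T,\lfloor\log_2(n+1)\rfloor\}$ and $B=\lfloor T/d\rfloor$. We generate $d$ blocks of $B$ consumers by bisection on the products $1,\dots,2^d-1$. Any leftover consumers have empty lists.

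In a block, every consumer lists only the middle product of the current interval. Budgets are independent and equal $1/2$ or $1$ with equal probability. Any policy earns at most $B/2$ in expectation from the block.

Let $X$ be the number of budgets equal to $1$ in the block. If $X>B/2$, assign price $1$ to the middle product and continue with the lower half of the interval. Otherwise, assign price $1/2$ and continue with the upper half. The assigned prices extend to a ladder, which earns $\max\{X,B/2\}$ from each block.

The sequence is generated independently of the policy. Hence some realization of it gives regret at least $d\,E\max\{X-B/2,0\}=\Omega(d\sqrt B)=\Omega(\sqrt{dT})$. $\square$

## Appendix C. Proof of Theorem 5.2

*The populations.* There are $kq$ variables $(g,u)$, with $1\le g\le k$ and $1\le u\le q$. Each variable has two products, $(g,u,+1)$ and $(g,u,-1)$. Any further products appear in no list.

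The hidden parameter is $\theta=(\theta_1,\dots,\theta_k)$, where each $\theta_g$ is a row of a $q\times q$ Hadamard matrix. On tuples $(u_g,z_g)_{g\le k}$ with $z_g=\pm1$, define
$$\chi_\theta=\prod_g\big(-z_g\theta_g(u_g)\big).$$
Under the uniform distribution, these $q^k$ functions are orthonormal and have mean zero.

Let $\kappa=1/(8k)$. There are two kinds of consumers.

- With probability $1-\kappa$, choose a variable uniformly. The consumer lists its two products in a uniformly random order and, independently, has budget $1/2$ or $1$ with equal probability. This is the four-profile gadget from Appendix B of RVG.
- With probability $\kappa$, the consumer is a *clause consumer*. She has budget $1/2$ and list $\big((g,u_g,z_g)\big)_{g\le k}$, where the tuple has density $1-\chi_\theta/2$ with respect to the uniform distribution.

In the *null* population, the tuple is uniform instead.

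*Revenue.* An assignment $x\in\{\pm1\}^{kq}$ prices product $(g,u,x_{g,u})$ at $1/2$ and its partner at $1$. Given any $p$, call a variable *good* if exactly one of its products costs at most $1/2$. Define $x(p)$ to select that product at good variables, and to equal $+1$ elsewhere.

We claim that passing from $p$ to $x(p)$ does not reduce revenue. The four profiles of a variable pay $5/2$ in total under $x(p)$. Under $p$, they pay at most $5/2$ if the variable is good and at most $2$ if it is not. Each variable that is not good thus yields a gain of at least $(1-\kappa)/(8kq)$. The clause consumers who involve that variable have probability $\kappa/q$, so the loss on them is at most $\kappa/(2q)=1/(16kq)$. Clause consumers who involve only good variables pay no less than before. This proves the claim.

Under an assignment $x$, a clause consumer buys nothing with probability $2^{-k}(1-\rho_\theta(x)/2)$, where
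$$\rho_\theta(x)=\prod_g\frac1q\sum_ux_{g,u}\theta_g(u).$$
The largest value of $\rho_\theta$ is $1$. Hence the loss of $p$ relative to optimal prices is at least
$$\frac{2^{-k}}{32k}\big(1-\rho_\theta(x(p))\big).\tag{C.1}$$
By Parseval's identity, $\sum_\theta\rho_\theta(x)^2=1$ for every $x$. So the average of $|\rho_\theta(x)|$ over $\theta$ is at most $q^{-k/2}\le1/2$.

*Information.* Fix posted prices. Let $P_\theta$ and $P_0$ be the distributions of the purchase under $\theta$ and under the null population. Then $P_\theta\ge P_0/2$, and
$$P_\theta(y)-P_0(y)=-\frac\kappa2\,E_{\rm unif}\big[\chi_\theta\,\mathbf 1(\text{the clause consumer chooses }y)\big].$$
Bessel's inequality gives $\sum_\theta(P_\theta(y)-P_0(y))^2\le\kappa P_0(y)/4$. At most $2kq+1$ outcomes have positive probability. Bounding relative entropy by the $\chi^2$ divergence,
$$\sum_\theta\mathrm{KL}(P_0\,\|\,P_\theta)\le\frac\kappa2(2kq+1)\le q.$$

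Now let $T\le q^{k-1}/8$. By the chain rule, the relative entropy of the null history with respect to the history under $\theta$ is, on average over $\theta$, at most $Tq^{1-k}\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Since $|\rho_\theta|\le1$, the average of $E_\theta|\rho_\theta(x(\hat p))|$ is at most $1/2+1/4$. By (C.1), some $\theta$ gives an expected loss of at least $2^{-k}/(128k)$.

For the last assertion, let $q$ be the least power of two that is at least $2^{a+1}$. Take $k=\lfloor n/(2q)\rfloor$ and $\epsilon=2^{-k}/(256k)$. For $n\ge4q$,
$$C_n\ge\frac{q^{k-1}\epsilon^a}8\ge\frac{2^k}{8q(256k)^a}=2^{\Omega(n)}.\qquad\square$$

## References

Aggarwal, G., T. Feder, R. Motwani, A. Zhu. 2004. Algorithms for multi-product pricing. *Proc. 31st ICALP*, 72–83.

Bach, F. 2019. Submodular functions: From discrete to continuous domains. *Math. Programming* **175** 419–459.

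Ben-David, S., D. Pál, S. Shalev-Shwartz. 2009. Agnostic online learning. *Proc. 22nd COLT*.

Besbes, O., A. Zeevi. 2012. Blind network revenue management. *Oper. Res.* **60**(6) 1537–1550.

Briest, P., P. Krysta. 2007. Buying cheap is expensive: Hardness of non-parametric multi-product pricing. *Proc. 18th SODA*.

Bubeck, S., N. Cesa-Bianchi, S. M. Kakade. 2012. Towards minimax policies for online linear optimization with bandit feedback. *Proc. 25th COLT*.

Chawla, S., R. Rezvan, Y. Teng, C. Tzamos. 2022. Pricing ordered items. *Proc. 54th STOC*. arXiv:2106.04704.

Farias, V. F., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Sci.* **59**(2) 305–322.

Feldman, V., W. Perkins, S. Vempala. 2018. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* **47**(4) 1294–1338.

Flaxman, A. D., A. T. Kalai, H. B. McMahan. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proc. 16th SODA*, 385–394.

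Frank, M., P. Wolfe. 1956. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** 95–110.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hazan, E., S. Kale. 2012. Online submodular minimization. *J. Machine Learning Res.* **13** 2903–2922.

Ishikawa, H. 2003. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Machine Intelligence* **25**(10) 1333–1336.

Jagabathula, S., P. Rusmevichientong. 2017. A nonparametric joint assortment and price choice model. *Management Sci.* **63**(9) 3128–3145.

Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *Proc. 44th FOCS*, 594–605.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**(3) 1269–1283.

Mueller, J., V. Syrgkanis, M. Taddy. 2019. Low-rank bandit methods for high-dimensional dynamic pricing. *Advances in Neural Information Processing Systems* **32**. arXiv:1801.10242.

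Rusmevichientong, P., B. Van Roy, P. W. Glynn. 2006. A nonparametric approach to multiproduct pricing. *Oper. Res.* **54**(1) 82–98.

Spall, J. C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automatic Control* **37**(3) 332–341.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

van Ryzin, G., G. Vulcano. 2015. A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Sci.* **61**(2) 281–300.

Werner, T. 2007. A linear programming approach to max-sum problem: A review. *IEEE Trans. Pattern Anal. Machine Intelligence* **29**(7) 1165–1179.
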